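# Minimizing the expected makespan of independent Gaussian jobs on three or more machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergman, Cardonha, Imbrogno and Lozano proved that variances play no role when independent Gaussian jobs are assigned to two identical machines so as to minimize the expected makespan. We ask what replaces this fact on $m\ge3$ machines, and find that risk should be segregated. If jobs are divisible and have positive variances, every optimal schedule sorts them by variance-to-mean ratio and gives each machine one interval of the list. For indivisible jobs the problem is NP-hard even when all means are equal, but the sorted order yields an approximation scheme for the expected idle time, up to an additive term governed by the largest job. For large batches of independent jobs, Gaussian or not, we determine the optimal expected makespan up to a bounded error. On three or more machines, scheduling by means attains this accuracy if and only if all jobs have the same variance-to-mean ratio.

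## 1 Introduction

Take three machines whose loads are independent normal random variables with total variance 1, and measure how far the expected makespan exceeds the average expected load. With equal means and equal variances, the excess is $\frac{\sqrt3}{2\sqrt\pi}\approx0.489$. With equal means and all the variance on one machine, it is $\frac1{\sqrt{2\pi}}\approx0.399$. If that machine also receives suitably less work than the others, it falls to about $0.364$.

Nothing of this kind happens on two machines. There, the formula of Clark (1961) involves the variances only through their sum. Bergman et al. (2021, Theorem 2) used this to show that a schedule is optimal exactly when it is optimal for the deterministic instance given by the means. This paper asks how the variance should be distributed on more machines. The objective then has no elementary closed form, is not separable across machines, and is neither convex nor concave in the means and variances. Nevertheless, its minimizers have a simple form.

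We obtain the following results for $m\ge3$.

- Variances alone make the problem NP-hard: it remains so when every job has mean 1.
- For divisible jobs with positive variances, every locally optimal schedule is sorted by variance-to-mean ratio. This is our main result.
- Once the mean loads are tuned, the expected makespan is Schur-concave in the machine variances, so an even split of the variance is the worst one. Insisting on equal mean loads multiplies the idle time by $(1+o(1))\sqrt m$ in the worst case.
- For $N$ copies of a list of jobs with positive variances and finite third moments, we find the optimum up to $O(1)$ and determine when the variances can be ignored.
- We give an approximation algorithm for indivisible jobs whose running time is polynomial in the number of machines.

Section 2 sets up the model and reviews earlier work, and Section 3 proves hardness. Section 4 contains the structure theorem. Section 5 measures the cost of ignoring variances, Section 6 gives the algorithm, and Section 7 lists open questions.

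## 2 Problem Description and Earlier Work

There are $m$ identical machines and $n$ jobs with independent processing times $Y_j\sim\mathcal N(\mu_j,\sigma_j^2)$, where $\mu_j>0$. The *ratio* of job $j$ is $\rho_j=\sigma_j^2/\mu_j$. Put $A=\sum_j\mu_j$ and $V=\sum_j\sigma_j^2$. We assume $V>0$ and, unless stated otherwise, $m\ge3$.

A *schedule* is a matrix $x\in[0,1]^{m\times n}$ whose columns sum to 1. The machine loads are independent variables $Z_i\sim\mathcal N(a_i,v_i)$, where
$$a_i=\sum_j\mu_jx_{i,j},\qquad v_i=\sum_j\sigma_j^2x_{i,j}.$$
The goal is to minimize the expected makespan
$$C(a,v)=\mathbb E\Big[\max_i\,(a_i+\sqrt{v_i}\,g_i)\Big],$$
where $g,g_1,g_2,\dots$ are independent standard normal variables.

Indivisible jobs require $x$ to be integral. Fractional $x$ is the continuous relaxation, and it models jobs that are lots of many small independent pieces. We call $I(x)=C(a,v)-A/m$ the *idle time* of $x$; it is the expected idle time per machine. Its minimum over all schedules, fractional ones included, is $I^*$.

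A schedule is *sorted* if the machines can be numbered so that $i<i'$, $x_{i,j}>0$ and $x_{i',j'}>0$ imply $\rho_j\le\rho_{j'}$. Lay the jobs end to end on $[0,A)$ in nondecreasing order of ratio, giving job $j$ length $\mu_j$. An *interval schedule* cuts $[0,A)$ into $m$ half-open intervals, possibly empty, one for each machine. Work of equal ratio is interchangeable, so every sorted schedule has the same loads as an interval schedule.

We write $\phi$ and $\Phi$ for the standard normal p.d.f. and c.d.f. The function $C$ is convex in $a$, is at least $\max_ia_i$, and is nondecreasing in each $a_i$ and, by Jensen's inequality, in each $v_i$. Also,
$$|C(a,v)-C(a',v')|\le\max_i|a_i-a_i'|+\sum_i\Big|\sqrt{v_i}-\sqrt{v_i'}\Big|.\tag{1}$$
Let $e_m=\mathbb E[\max_{i\le m}g_i]$ and $z_m=\Phi^{-1}(1-1/m)$. We use the standard estimates
$$e_m\le\sqrt{2\ln m},\qquad m\phi(z_m)=\mathbb E[g\mid g>z_m]\ge\sqrt{2/\pi},\qquad e_m\sim m\phi(z_m)\sim\sqrt{2\ln m}.\tag{2}$$

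For general nonnegative distributions, the expected makespan admits constant-factor approximations (Kleinberg et al. 2000, Gupta et al. 2021). Approximation schemes are known for exponential jobs (Goel and Indyk 1999) and Poisson jobs (De et al. 2020). The errors in these guarantees are proportional to the makespan. When each machine has many jobs, they exceed the idle time, which is the only part of the makespan that a schedule affects.

The closest precedent for our structure theorem is due to Shabtai et al. (2021). They place Gaussian demands in bins of given capacities and show that sorting by variance-to-mean ratio is fractionally optimal for several measures of overflow. The sorting rule, and the geometric view of a pair of bins in the mean–variance plane, come from that work. Their objectives compare loads with fixed thresholds, as does the due-date objective of Ranjbar et al. (2012). The expected makespan integrates over all thresholds, and the best cuts vary with the threshold, so a different argument is needed. Sorted partitions also minimize concave objectives (Chakravarty et al. 1985), and Hans et al. (2008) exploit the benefit of grouping variable surgeries when planning slack.

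## 3 Computational Complexity

If all means are equal, the deterministic problem is trivial, and hence so is the stochastic problem on two machines. A third machine changes this.

**Theorem 1.** *Finding an optimal integral schedule is NP-hard for $m=3$, and strongly NP-hard when $m$ is part of the input, even if $\mu_j=1$ for all $j$.*

The proof uses the function
$$\omega(s)=\mathbb E(\sqrt s\,g-1)_+=\sqrt{\frac{s}{2\pi}}\;e^{-1/(2s)}\int_0^\infty t\,e^{-t/\sqrt s-t^2/2}\,dt .$$
This formula shows that $\omega(s)e^{1/(2s)}$ is increasing and at most $\sqrt{s/(2\pi)}$.

**Proof of Theorem 1.** We are given $(m-1)k$ positive integers $b_j$ with sum $(m-1)B$, and must decide whether they split into $m-1$ groups of size $k$ and sum $B$. For $m=3$ this is equal-cardinality Partition, and for $k=3$ it is 3-Partition (Garey and Johnson 1979).

Let $\eta=1/(2mB(B+1))$. Create a job of variance $\eta b_j$ for each $j$, and $k+1$ jobs of variance 0. All $mk+1$ jobs have mean 1. For an integral schedule, put $\Delta=C(a,v)-(k+1)$.

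If the split exists, give one machine the deterministic jobs and every other machine one group. Then $\Delta\le\Delta_0:=(m-1)\,\omega(\eta B)$. The properties of $\omega$ give
$$\Delta_0\le(m-1)\sqrt{\frac{\eta B}{2\pi}}\;e^{-m(B+1)}<\sqrt{\frac{\eta}{2\pi}}<1,\qquad \omega(\eta(B+1))\ge e^m\omega(\eta B)>\Delta_0 .$$

Conversely, suppose $\Delta\le\Delta_0$. No machine has more than $k+1$ jobs, since $\Delta<1$. Two machines with $k+1$ jobs would hold at least one random job between them, giving $\Delta\ge\sqrt{\eta/(2\pi)}$. So one machine, say machine 1, has $k+1$ jobs and all others have $k$.

For $i\ge2$ we have $\Delta\ge\mathbb E(Z_i-Z_1)_+=\omega(v_1+v_i)$, so $v_1+v_i\le\eta B$. Summing over $i$ gives $(m-2)v_1+V\le V$. Hence $v_1=0$ and every other $v_i$ equals $\eta B$, which is the required split. ∎

## 4 Structure of Optimal Schedules

**Theorem 2.** *Suppose that jobs are divisible and that all $\sigma_j>0$. Then every local minimizer $x$ of the expected makespan is sorted.*

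*Moreover, take two nonempty machines whose jobs do not all share one ratio. The machine with the higher ratios has strictly larger variance and is strictly more likely to finish last.*

We show that two machines cannot be at a local minimum if they are free to trade both mean and variance. The first-order and second-order parts of this statement follow from the same lemma.

### 4.1 A Single-Crossing Lemma

Call a continuous function $w$ *upcrossing* if, for some $r_0$, it is negative on $(-\infty,r_0)$ and positive on $(r_0,\infty)$. The next lemma is a variation-diminishing argument of the classical kind (Karlin 1968).

**Lemma 1.** *Let $K\ge0$ be nondecreasing, right-continuous and log-concave, and not of the form $ce^{\kappa r}$ with $c,\kappa\ge0$. Let $w$ be upcrossing and decay faster than every exponential. If $\int wK\,dr\le0$, then $\int w\,dK<0$.*

**Proof.** The integrals converge because $K$ grows at most exponentially. Since $\int_{r_0}^\infty wK\,dr>0$, the function $K$ is positive somewhere to the left of $r_0$. So $K$ is continuous at $r_0$, and $\ln K$ has a finite right derivative $\kappa\ge0$ there.

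By log-concavity, the signed measure $\nu=dK-\kappa K\,dr$ is nonnegative on $(-\infty,r_0)$ and nonpositive on $(r_0,\infty)$. It has no atom at $r_0$. It is not zero, because $K$ is not a multiple of $e^{\kappa r}$. Thus $\int w\,d\nu<0$, that is,
$$\int w\,dK<\kappa\int wK\,dr\le0.\qquad∎$$

### 4.2 Marginal Costs of Mean and Variance

Fix two machines, numbered 1 and 2, with $v_1,v_2>0$. Let $F_i$ and $f_i$ be the c.d.f. and p.d.f. of $Z_i$. Let $K=\prod_{i\ge3}F_i$ be the c.d.f. of the largest remaining load. It is a product of normal c.d.f.s, possibly degenerate, so it satisfies the hypotheses of Lemma 1. We have
$$C(a,v)=\int\big(\mathbf 1_{r\ge0}-F_1F_2K\big)\,dr.\tag{3}$$

Put $p_i=\partial C/\partial a_i$ and $q_i=\partial C/\partial v_i$. Since $\partial F_1/\partial a_1=-f_1$ and $\partial F_1/\partial v_1=f_1'/2$, differentiation and integration by parts give
$$p_1=\int f_1F_2K\,dr,\qquad q_1=\frac12\int f_1f_2K\,dr+\frac12\int f_1F_2\,dK .$$
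In particular, $p_i$ is the probability that machine $i$ finishes last. With $w=f_1F_2-f_2F_1$,
$$p_1-p_2=\int wK\,dr,\qquad q_1-q_2=\frac12\int w\,dK.\tag{4}$$
On two machines we would have $K\equiv1$ and $q_1=q_2$, which is the invariance used by Bergman et al.

**Proposition 1.**

*(a) If $v_1>v_2$ and $p_1\le p_2$, then $q_1<q_2$.*

*(b) If $v_1=v_2$ and $a_1>a_2$, then $p_1>p_2$ and $q_1>q_2$.*

*(c) If $v_1>v_2$ and $a_1=a_2$, then $p_1>p_2$.*

*By (a) and (b), $(p_1,q_1)=(p_2,q_2)$ only if $(a_1,v_1)=(a_2,v_2)$.*

**Proof.** Let
$$R(t)=\frac{\Phi(t)}{\phi(t)}=\int_0^\infty e^{ts-s^2/2}\,ds .$$
Both $R$ and $R'$ are positive and strictly increasing. With $t_i=(r-a_i)/\sqrt{v_i}$ we have $w=f_1f_2D$, where
$$D(r)=\sqrt{v_2}\,R(t_2)-\sqrt{v_1}\,R(t_1),\qquad D'(r)=R'(t_2)-R'(t_1).$$
In case (b), $t_2>t_1$ everywhere. So $w>0$, and (4) gives the claim.

Now let $v_1>v_2$. At a zero of $D$ we have $R(t_2)>R(t_1)$, hence $t_2>t_1$, hence $D'>0$. So $D$ has at most one zero, and it passes there from negative to positive. Also $w>0$ for large $r$, because $f_1/f_2\to\infty$. Thus $w$ is either positive everywhere or upcrossing.

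In case (a), the inequality $\int wK\,dr\le0$ rules out the first possibility, and Lemma 1 gives $q_1<q_2$.

In case (c), $\int w\,dr=\Pr(Z_1>Z_2)-\Pr(Z_2>Z_1)=0$. So $w$ is upcrossing, and $\int_s^\infty w\,dr>0$ for every $s$. Integrating against $dK(s)$ gives $p_1>p_2$. ∎

The only stationary way to divide work between two machines is therefore the even split. We show next that it is never a local minimum.

**Proposition 2.** *If $(a_1,v_1)=(a_2,v_2)$, there is a direction that preserves $a_1+a_2$ and $v_1+v_2$, and along which $C$ has zero first derivative and negative second derivative.*

**Proof.** Shift and rescale all loads so that $a_1=a_2=0$ and $v_1=v_2=1$. Give the two machines means $\pm\alpha s$ and variances $1\pm2s$, with $\alpha$ to be chosen, and let $c(s)$ be the expected makespan. The function $c$ is even, so $c'(0)=0$.

The c.d.f. of machine 1 satisfies $\partial_sF_1=\mathcal LF_1$, where $\mathcal L=\partial_r^2-\alpha\partial_r$. That of machine 2 satisfies $\partial_sF_2=-\mathcal LF_2$. By (3),
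$$c''(0)=2\int\big((\mathcal L\Phi)^2-\Phi\,\mathcal L^2\Phi\big)K\,dr .$$
Let $h=\phi^2-\Phi\phi'$. Then $h'=\phi\phi'-\Phi\phi''$ and $h''=(\phi')^2-\Phi\phi'''$. Expanding, we obtain
$$(\mathcal L\Phi)^2-\Phi\,\mathcal L^2\Phi=\alpha^2h-2\alpha h'+h''=\alpha\tilde w-\tilde w',\qquad\text{where }\tilde w=\alpha h-h' .$$
Integration by parts gives
$$c''(0)=2\alpha\int\tilde wK\,dr+2\int\tilde w\,dK.\tag{5}$$

Next,
$$h(r)=\phi(r)\big(\phi(r)+r\Phi(r)\big)=\phi(r)\int_{-\infty}^r\Phi(t)\,dt .$$
The last factor is log-concave, being the indefinite integral of a log-concave function. So $h>0$ and $-h'/h$ is strictly increasing.

Choose $\alpha=\int h'K\,dr\big/\int hK\,dr$, so that $\int\tilde wK\,dr=0$. Then $\tilde w=h\cdot(\alpha-h'/h)$ takes both signs and is therefore upcrossing. Lemma 1 and (5) give $c''(0)<0$. ∎

### 4.3 Proof of the Structure Theorem

**Proof of Theorem 2.** Say that two machines *interlace* if each holds part of a job whose ratio is strictly larger than that of some job on the other. Suppose that machines 1 and 2 interlace in $x$, and consider moving work only between them.

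Exchanging equal amounts of expected work can raise or lower $v_1$ while keeping $a_1$ fixed. Moving work one way can raise or lower $a_1$. The feasible directions of $(a_1,v_1)$ form a convex cone, which is therefore the whole plane.

Local optimality now forces $p_1=p_2$ and $q_1=q_2$. Proposition 1 gives $(a_1,v_1)=(a_2,v_2)$, and Proposition 2 then contradicts local optimality. So no two machines interlace. Numbering the nonempty machines by the sum of their smallest and largest ratios shows that $x$ is sorted.

For the second statement, let machine 1 precede machine 2. Take job $j$ on machine 1 and job $j'$ on machine 2 with $\rho_j<\rho_{j'}$. Moving a little of either job to the other machine does not help, so
$$\rho_j(q_1-q_2)\le p_2-p_1\le\rho_{j'}(q_1-q_2).$$
Hence $q_1\ge q_2$ and $p_1\le p_2$. If $p_1=p_2$, then $q_1=q_2$ because $\rho_j>0$, and so $(a_1,v_1)=(a_2,v_2)$. This is impossible, since $v_1/a_1<v_2/a_2$. Thus $p_1<p_2$. Parts (a) and (b) of Proposition 1 now exclude $v_1>v_2$ and $v_1=v_2$, respectively. ∎

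**Corollary 1.** *Even if some variances are zero, $I^*$ is attained by an interval schedule.*

**Proof.** Add $\eta\mu_j$ to each $\sigma_j^2$, which preserves the order of the ratios. Apply Theorem 2, let $\eta\downarrow0$, and pass to a convergent subsequence of cut points. The limit is optimal by (1). ∎

The argument also covers risk-averse objectives, such as the expected tardiness $\mathbb E(\max_iZ_i-d)_+$.

**Corollary 2.** *Let $u$ be convex, nondecreasing and nonconstant, with log-concave right derivative $u'$. Suppose that jobs are divisible and that all $\sigma_j>0$. Then every local minimizer of $\mathbb E[u(\max_iZ_i)]$ is sorted. The same holds for $m=2$, unless $u'$ has the form $ce^{\kappa r}$.*

**Proof.** The objective equals $u(0)+\int u'\,(\mathbf 1_{r\ge0}-F_1F_2K)\,dr$, so (4) and (5) hold with $u'K$ in place of $K$. A sum of two concave functions is affine only if both are, so $u'K$ satisfies the hypotheses of Lemma 1. Nothing else about $K$ was used in Proposition 1(a), Proposition 1(b), Proposition 2, or the proof of sortedness. ∎

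## 5 The Cost of Ignoring Variances

### 5.1 The Best and Worst Splits of the Variance

Suppose that the machine variances are fixed and the mean loads can be adjusted freely. The smallest possible idle time is then
$$\Gamma(v)=\min\Big\{C(d,v):\ d\in\mathbb R^m,\ \sum_id_i=0\Big\}.$$
The minimum exists because $C(d,v)\ge\max_id_i$. This is a convex program. For positive $v$, its solutions are the offsets $d$ that make all machines equally likely to finish last.

Recall that $v'$ *majorizes* $v$ if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $v'$ sum to at least as much as those of $v$. Equivalently, up to permutation, $v'$ is reached from $v$ by finitely many transfers from one entry to another that is at least as large (Marshall et al. 2011).

**Theorem 3.** *If $v'$ majorizes $v$, then $\Gamma(v')\le\Gamma(v)$. The inequality is strict if $v'$ is positive and is not a permutation of $v$. In particular, if $\sum_iv_i=V$, then*
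$$\sqrt V\,\phi(z_m)\le\Gamma(v)\le\sqrt{V/m}\;e_m,\tag{6}$$
*and both bounds are attained.*

**Proof.** The function $\Gamma$ is symmetric, and it is continuous by (1). Let $v$ be positive with $v_1>v_2$, and let $d$ attain $\Gamma(v)$. At $(d,v)$ we have $p_1=p_2$, so $q_1<q_2$ by Proposition 1(a). Write $v^s=(v_1+s,v_2-s,v_3,\dots,v_m)$. For all small $s>0$,
$$\Gamma(v^s)\le C(d,v^s)<C(d,v)=\Gamma(v).$$
This applies at every interior point of a transfer. Being continuous, $\Gamma$ therefore decreases strictly along transfers between positive vectors. The weak inequality extends to nonnegative vectors by continuity.

It remains to evaluate $\Gamma$ at the two extremes. For $v=(V/m,\dots,V/m)$, convexity and symmetry show that $d=0$ is optimal, which gives the upper bound. For $v=(V,0,\dots,0)$, they allow us to take $d_2=\dots=d_m$. With $d_2-d_1=t\sqrt V$, the objective is $\sqrt V\big(\mathbb E(g-t)_++t/m\big)$. Its minimum is at $t=z_m$ and equals $\sqrt V\phi(z_m)$. ∎

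In particular, every schedule satisfies
$$I(x)\ge\Gamma(v)\ge\sqrt V\,\phi(z_m).\tag{7}$$

### 5.2 The Worst Case

For divisible jobs, the deterministic problem is solved exactly by the schedules with all $a_i=A/m$. Let $I^{=}$ be the smallest idle time among them. Thus ties in the deterministic problem are broken as favorably as possible.

**Theorem 4.** *Every instance satisfies $I^=/I^*\le e_m/(\sqrt m\,\phi(z_m))$. As $m\to\infty$, the supremum of $I^=/I^*$ over all instances is $(1+o(1))\sqrt m$.*

**Proof.** Splitting every job evenly gives $I^=\le\sqrt{V/m}\,e_m$. Together with (7), this proves the upper bound, which is asymptotic to $\sqrt m$ by (2).

For the lower bound, take one job with mean 1 and variance 1, and one very long deterministic job. The offsets that attain the lower bound in (6) are feasible, so $I^*=\phi(z_m)$.

Consider a schedule with equal means, variances $v_1\ge\dots\ge v_m$, and idle time $W=C(0,v)$. Monotonicity gives $W\ge\sqrt{v_1/(2\pi)}$. Keeping only the first $i$ machines gives $W\ge\sqrt{v_i}\,e_i$ for $i\ge2$. Hence
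$$1=\sum_iv_i\le W^2\Big(2\pi+\sum_{i=2}^me_i^{-2}\Big)=(1+o(1))\,\frac{mW^2}{2\ln m}.$$
By (2), $W/\phi(z_m)\ge(1-o(1))\sqrt m$. ∎

### 5.3 Large Batches with Arbitrary Distributions

In this subsection the jobs need not be Gaussian. Fix $m$, and fix $n$ job types with $\mu_j>0$, $\sigma_j>0$ and finite third absolute moments. Let $\mathrm{OPT}_N$ be the optimal expected makespan for $N$ independent, indivisible copies of each type. Let $v^*$ be the variance vector obtained by cutting the sorted line $[0,A)$ into $m$ intervals of equal length.

**Theorem 5.** *As $N\to\infty$,*
$$\mathrm{OPT}_N=\frac{NA}{m}+\sqrt N\,\Gamma(v^*)+O(1),$$
*and an integral interval schedule attains this value.*

*Consider the integral schedules that minimize the largest expected load. If all ratios $\rho_j$ are equal, each of them is within $O(1)$ of $\mathrm{OPT}_N$. Otherwise there is $c>0$ such that, for large $N$, each of them exceeds $\mathrm{OPT}_N$ by at least $c\sqrt N$.*

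We use the following theorem of Goldstein (2010). Let $X_1,\dots,X_k$ be independent and centered, with total variance $s^2>0$. Then the $L^1$ distance between the c.d.f.s of $\sum_lX_l$ and $sg$ is at most $s^{-2}\sum_l\mathbb E|X_l|^3$. This distance is the expected absolute difference under the quantile coupling.

**Proof of Theorem 5.** Let $\beta=\max_j\mathbb E|Y_j-\mu_j|^3/\sigma_j^2$. Couple each machine separately with its Gaussian counterpart. By Goldstein's bound, the expected makespan of any integral schedule is within $m\beta$ of $C(a,v)$. We may therefore assume that the jobs are Gaussian.

*Upper bound.* Let $d^*$ attain $\Gamma(v^*)$. Cut the sorted line $[0,NA)$ into intervals of lengths $NA/m+\sqrt N\,d_i^*$, and move each cut to the nearest job boundary. Then
$$a_i=NA/m+\sqrt N\,d_i^*+O(1),\qquad v_i=Nv_i^*+O(\sqrt N).$$
Since $v_i^*>0$, we have $\sqrt{v_i}=\sqrt{Nv_i^*}+O(1)$. Now (1) gives the upper bound.

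*Lower bound.* Let $P$ be the compact set of vectors majorized by $v^*$. All its vectors are positive. A fractional schedule with equal means has its variance vector in $NP$. Indeed, any $k$ machines hold expected work $kNA/m$, and the variance of that much work is largest when it is taken from the end of the sorted line.

An optimal schedule has $\max_ia_i\le C(a,v)\le NA/m+O(\sqrt N)$. Its means can therefore be equalized by moving $O(\sqrt N)$ expected work fractionally. So $v=N\bar v+O(\sqrt N)$ for some $\bar v\in P$. By (1) and Theorem 3, its idle time is at least
$$\Gamma(v)\ge\sqrt N\,\Gamma(\bar v)-O(1)\ge\sqrt N\,\Gamma(v^*)-O(1).$$

*Scheduling by means.* A schedule that minimizes the largest expected load has $\max_ia_i\le NA/m+\max_j\mu_j$, since greedy assignment achieves this bound. So $a_i=NA/m+O(1)$ for all $i$. As above, its idle time is $\sqrt N\,C(0,\bar v)+O(1)$ for some $\bar v\in P$.

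If all ratios are equal, then $v^*$ is constant, $P=\{v^*\}$, and $C(0,v^*)=\Gamma(v^*)$.

Otherwise $v^*$ is not constant, and we claim that $C(0,\bar v)>\Gamma(v^*)$ throughout $P$. If $\bar v$ is not a permutation of $v^*$, Theorem 3 gives $C(0,\bar v)\ge\Gamma(\bar v)>\Gamma(v^*)$. If it is a permutation, Proposition 1(c) shows that $d=0$ does not attain $\Gamma(\bar v)=\Gamma(v^*)$. By compactness, the gap is bounded away from zero. ∎

For Poisson jobs every ratio is 1, so the means suffice. For exponential jobs the ratio is the mean, so long jobs should be kept apart from short ones. This resembles the size-interval dispatching of Harchol-Balter et al. (1999) for queues.

## 6 An Approximation Algorithm for Indivisible Jobs

We return to Gaussian jobs, with $m$ part of the input. Let $\mu_{\max}$ and $\sigma_{\max}$ be the largest mean and standard deviation of a job. Arithmetic operations and evaluations of $\phi$, $\Phi$, logarithms and square roots count as single steps.

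**Theorem 6.** *For $0<\varepsilon\le1$, an integral schedule $x$ with*
$$I(x)\le(1+\varepsilon)\Big(I^*+\mu_{\max}+\sigma_{\max}\sqrt{2\ln m}\Big)$$
*can be found in $2^{O(1/\varepsilon^2)}\cdot\mathrm{poly}\big(n,m,\log(2+A/\sqrt V)\big)$ steps.*

### 6.1 Rounding

Let $I^\circ$ be the smallest idle time of an integral interval schedule.

**Proposition 3.** $I^\circ\le I^*+\mu_{\max}+\sigma_{\max}\sqrt{2\ln m}$.

**Proof.** Take the interval schedule of Corollary 1. Give each job entirely to the machine whose interval contains its left endpoint. Each machine gains part of at most one job, so $a_i$ rises by at most $\mu_{\max}$ and $v_i$ by at most $\sigma_{\max}^2$. By monotonicity, this costs no more than adding an independent $\mathcal N(\mu_{\max},\sigma_{\max}^2)$ variable to every load. That raises the expected makespan by at most $\mu_{\max}+\sigma_{\max}e_m$. ∎

### 6.2 A Separable Upper-Bounding Function

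The number of integral interval schedules can be exponential in $m$. To search them, we bound $I$ by functions that are separable across machines.

For a schedule $x$, put $X=\max_iZ_i-A/m$. Its mean is $I(x)$, and its c.d.f. is $G(r)=\prod_iF_i(A/m+r)$. Fix an integer $k\ge3$ and a step $\delta>0$, and let $L=k^2$ and $T=L\delta$. A *profile* is a nondecreasing sequence $y=(y_{-L},\dots,y_{L-1})$ with entries in $\{0,1/L,\dots,1\}$. Define
$$U_{\delta,y}(x)=T-\delta\sum_{l:\,y_l>0}y_l\Big(1+\ln\frac{G(l\delta)}{y_l}\Big)+\sum_i\mathbb E\Big(Z_i-\frac Am-T\Big)_+,$$
with $\ln0=-\infty$. Since $\ln G$ is a sum over machines, $U_{\delta,y}$ is a constant plus $\sum_ic_{\delta,y}(a_i,v_i)$, for an explicit function $c_{\delta,y}$ with values in $[0,\infty]$.

**Proposition 4.** *For all $\delta$, $y$ and $x$, we have $I(x)\le U_{\delta,y}(x)$. If $I(x)/k\le\delta\le2I(x)/k$ and $y_l=\lfloor L\,G(l\delta)\rfloor/L$ for all $l$, then $U_{\delta,y}(x)\le(1+12/k)\,I(x)$.*

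**Proof.** Write $I=I(x)$. Pointwise,
$$X\le-T+\delta\sum_{l=-L}^{L-1}\mathbf 1_{X>l\delta}+(X-T)_+\le X+\delta+(-T-X)_+ .$$
Taking expectations gives
$$I\le T-\delta\sum_lG(l\delta)+\mathbb E(X-T)_+\le I+\delta+\mathbb E(-T-X)_+.\tag{8}$$
The first claim follows, because $G\ge y(1+\ln(G/y))$ for $y>0$, and $(X-T)_+\le\sum_i(Z_i-A/m-T)_+$.

For the second claim, note that $T\ge kI$. Let $S=\frac1m\sum_iZ_i-A/m$. Then $X\ge S$, and $S$ is centered normal with variance $V/m^2$. By (7) and (2), this variance is at most $\pi I^2/2$. Using $(s-T)_+\le s^2/(4T)$, we obtain
$$\mathbb E(-T-X)_+\le\frac{\mathbb ES^2}{4T}\le\frac Ik,\qquad \mathbb EX_+\le I+\mathbb E(-S)_+\le\frac{3I}2 .$$
Markov's inequality gives $1-G(T)\le3/(2k)\le1/2$.

Considering the events that exactly one load exceeds $A/m+T$, independence gives
$$\sum_i\mathbb E\Big(Z_i-\frac Am-T\Big)_+\le\frac{\mathbb E(X-T)_+}{G(T)}\le\mathbb E(X-T)_++\frac{9I}{2k}.$$

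Finally, $G(l\delta)-1/L\le y_l\le G(l\delta)$. So the first sum in $U_{\delta,y}$ is at least $\sum_ly_l\ge\sum_lG(l\delta)-2$. Combining these bounds with (8),
$$U_{\delta,y}(x)\le I+3\delta+\frac Ik+\frac{9I}{2k}\le\Big(1+\frac{12}k\Big)I.\qquad∎$$

### 6.3 The Algorithm

**Algorithm 1 (Sort and cut).**

1. Sort the jobs by ratio, and set $k=\lceil12/\varepsilon\rceil$.
2. For every profile $y$ and every power of two $\delta$ between $\sqrt V\phi(z_m)/k$ and $2(A+\sqrt V)/k$, minimize $U_{\delta,y}$ over the integral interval schedules.
3. Return the schedule with the smallest value found in Step 2.

**Proof of Theorem 6.** Each minimization in Step 2 is a shortest-path problem with $m$ stages on the $n+1$ job boundaries. It takes $O((m+L)n^2)$ steps. There are $\binom{3L}{L}\le8^L$ profiles, which gives the stated running time.

By (7), and by comparison with putting all jobs on one machine, $\sqrt V\phi(z_m)\le I^\circ\le A+\sqrt V$. So some $\delta$ tried in Step 2 lies in $[I^\circ/k,\,2I^\circ/k]$. By the second part of Proposition 4, the smallest value found is at most $(1+\varepsilon)I^\circ$. By the first part, this value bounds the idle time of the output. Proposition 3 completes the proof. ∎

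## 7 Conclusion

The equivalence between stochastic and deterministic makespan minimization is special to two machines. On more machines, its place is taken by a sorting rule: order the jobs by variance-to-mean ratio and cut the list into intervals. The rule is exactly optimal for divisible Gaussian jobs. It is optimal up to a bounded error for large batches of nondegenerate independent jobs with finite third moments.

We leave two questions open. The first is whether the dependence on $1/\varepsilon$ in Theorem 6 can be made polynomial. The second is whether a comparable structure exists for correlated jobs, where the product form in (3) is lost.
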